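\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{parskip}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dW}[1]{d_{\mathrm{W},#1}}
\newcommand{\dcov}{d_{\mathrm{cov}}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\begin{document}

\title{The Wasserstein Transform Freezes in Cubic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Wasserstein Transform (WT) replaces the distance between two data points by the $\ell^p$-Wasserstein distance between their $\eps$-neighborhoods. It is designed to be iterated. We prove that, on every finite metric space and for every $p<\infty$, the iteration stops at a family of point clusters more than $\eps$ apart. On $n$ points this takes $O(n^3)$ steps for $1\le p<2$, $O(n^3\log n)$ steps for $p=2$, and $O(n^{p+1})$ steps for $p>2$, with constants depending only on $p$. The exponent $3$ is optimal: we construct spaces which need $\Omega(n^3)$ steps when $p>1$ and $\Omega(n^3/\log^2n)$ steps when $p=1$. The upper bounds come from counting collisions of random walks run backwards in time, and they use no Euclidean structure. The same method shows that mean shift stops after $O(n^3)$ steps in every normed space, provided that isolated clusters are set in motion again only $O(n)$ times. We also show that on finite data WT converges for every nonincreasing kernel, and that the iterative Gaussian Transform terminates.
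\end{abstract}

\tableofcontents

\section{Introduction}

Many methods for denoising and clustering apply one local operation to a data set over and over. The Wasserstein Transform (WT) of \citet{msw} and \citet{jmsw} is such a method, and it needs only a distance matrix as input. Its basic instance, called LT-WT$p$ for ``local truncation'', attaches to each point the uniform measure on its $\eps$-ball. The new distance between two points is the $\ell^p$-Wasserstein distance between their measures. The balls are then recomputed from the new distance, and the step is repeated.

\citet{jmsw} use $p=1$ and $p=2$. They interpret the iteration as an extension of mean shift to metric spaces and as a discrete Ricci flow, and in their experiments it sharpens clusters. Their stability theorems and their complexity analysis concern a single step. This leaves the basic questions about the method: does the iteration converge, what is its limit, and how many steps does it take?

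The tools used for mean shift do not answer these questions. On the real line one follows the leftmost point. In Euclidean space one shows that the energy $\sum_{i,j}\min(\norm{x_i-x_j}^2,\eps^2)$ decreases. In a metric space there is no leftmost point, and WT can stretch short distances, as Ricci flow does in negative curvature.

We prove that LT-WT$p$ nevertheless reaches a fixed point in polynomially many steps, on every finite metric space. At this fixed point every distance is either zero or larger than $\eps$, so the output is a clustering. For $1\le p\le2$ we determine the worst-case number of steps up to logarithmic factors, and for $1<p<2$ up to constants; see Table \ref{tab:main}. To our knowledge these are the first convergence results for the iterated transform on general finite metric spaces.

\begin{table}[htb]
\caption{\textbf{Worst-case number of iterations of LT-WT$p$ on $n$ points.} Constants depend only on $p$.}
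\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
 & $p=1$ & $1<p<2$ & $p=2$ & $2<p<\infty$\\ \hline
upper bound (Theorem \ref{thm:upper}) & $n^3$ & $n^3$ & $n^3\log n$ & $n^{p+1}$\\ \hline
lower bound (Theorem \ref{thm:lower}) & $n^3/\log^2n$ & $n^3$ & $n^3$ & $n^3$\\ \hline
\end{tabular}
\label{tab:main}
\end{table}

The upper bound rests on two ideas. First, run two independent random walks backwards in time through the successive neighborhood graphs. The $p$th power of their distance is a bounded submartingale. Walks with the same law must often meet, and as long as the iteration has not stopped, each meeting gives them a definite chance to separate. The submartingale therefore grows at rate $\Omega(n^{-2})$, which settles $p=1$.

For $p>1$ the submartingale may be as large as $n^p$, and this argument gives only $O(n^{p+2})$. The second idea is to run a whole path of optimally coupled walks. The collision estimate forces them to coalesce at a quantitative rate, although their coupling was not chosen for this purpose. A path with few remaining vertices cannot span a large distance, so the diameter drops.

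\paragraph{Related work.} The mean shift iteration considered by \citet{jmsw} is the blurring process of \citet{cheng}, also known as the Hegselmann--Krause model \citep{hk}. It terminates \citep{lorenz}, and a general theorem of \citet{chazelle} on averaging systems gives the bound $n^{O(n)}$. On the line, \citet{bbcn} and \citet{mt} proved the bound $O(n^3)$, and \citet{wh} found a dumbbell configuration which needs $\Omega(n^2)$ steps. In Euclidean spaces of any dimension, \citet{martinsson} proved the bound $O(n^4)$ by the energy method. Since LT-WT1 agrees with mean shift on the line, Theorem \ref{thm:upper} extends the cubic bound from the line to all metric spaces.

Letting a distance evolve by the Wasserstein distances of a random walk was suggested by \citet{ollivier} and used for community detection by \citet{ni}. \citet{lm} proved convergence of such a flow with surgery on finite graphs. In their setting the random walk is fixed between surgeries, whereas in WT it is recomputed from the distance at each step.

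Several ingredients of our proofs have precedents. In Euclidean space, the variance of the backward walk is the Lyapunov function of \citet{tn}. The two-step argument for tight points in Proposition \ref{prop:collision} is a metric version of Lemma 3.2 of \citet{bbcn}. Gluing couplings along a path is the idea of path coupling \citep{bd}. Our slow examples are periodic versions of the dumbbell of \citet{wh}, wrapped around a circle. Lemma \ref{lm:avg} is a known fact about averaging systems \citep{ht,pcc}, which we reprove for completeness.

\paragraph{Organization of the paper.} Section \ref{sec:prelim} defines the iteration and records its elementary properties. Section \ref{sec:theory} states the results, together with the collision estimate behind the upper bounds. The proofs are in Section \ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic concepts about finite spaces and optimal transport}

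Throughout, $X$ is a finite set with at least two points and $\alpha$ is a fully supported probability measure on $X$. We write
\[n\coloneqq\frac1{\min_x\alpha(x)}\qquad\text{and}\qquad|A|\coloneqq n\,\alpha(A)\quad\text{for }A\subseteq X.\]
For the uniform measure, $n$ is the number of points and $|A|$ is the cardinality of $A$. In general, $X$ has at most $n$ points, $|X|=n$, and $|\{x\}|\ge1$ for every $x$.

Distances are allowed to be \emph{pseudometrics}, so distinct points may be at distance zero. For a pseudometric $d$ and $p\in[1,\infty)$, the $\ell^p$-Wasserstein distance between probability measures $\mu,\mu'$ on $X$ is
\[\dW{p}^{d}(\mu,\mu')\coloneqq\Big(\min_\pi\sum_{u,v}d(u,v)^p\,\pi(u,v)\Big)^{1/p},\]
where $\pi$ ranges over the couplings of $\mu$ and $\mu'$. It is again a pseudometric. If $P$ is a stochastic matrix and $\nu$ is a measure, $\nu P$ denotes the measure $\sum_x\nu(x)P(x,\cdot)$. We write $r_+\coloneqq\max(r,0)$.

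\subsection{The iterated Wasserstein Transform}

After rescaling, we may take $\eps=1$. Given a sequence of pseudometrics $(d_t)_{t\ge0}$ on $X$, we put
\[B_t(x,r)\coloneqq\{y:\,d_t(x,y)\le r\},\qquad B_t(x)\coloneqq B_t(x,1),\qquad P_t(x,A)\coloneqq\frac{|A\cap B_t(x)|}{|B_t(x)|}.\]
The graph $\Gamma_t$ joins $x$ and $y$ whenever $d_t(x,y)\le1$.

\begin{definition}[Iterative LT-WT$p$, \citealp{jmsw}]
Starting from a pseudometric $d_0$, let
\[d_{t+1}(x,y)\coloneqq\dW{p}^{d_t}\big(P_t(x,\cdot),P_t(y,\cdot)\big).\]
\end{definition}

\begin{definition}[Freezing time]
We call $d_t$ \emph{frozen} if it takes no value in $(0,1]$. The \emph{freezing time} is the first $t$ for which $d_t$ is frozen. A point is \emph{active} at time $t$ if its connected component in $\Gamma_t$ is not a clique.
\end{definition}

If $d_t$ is frozen, every ball $B_t(x)$ has diameter zero, and hence $d_{t+1}=d_t$.

\begin{lemma}\label{lm:basic}
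The following hold for iterative LT-WT$p$.
\begin{enumerate}
\item Every component of $\Gamma_{t+1}$ is contained in a component of $\Gamma_t$.
\item Let $\Lambda_t$ be the maximum of $d_t(x,y)^p$ over pairs in a common component of $\Gamma_t$. Then $\Lambda_{t+1}\le\Lambda_t\le n^p$.
\item A point which is active at time $t+1$ is active at time $t$. If no point is active at time $t$, then $d_{t+1}$ is frozen.
\end{enumerate}
\end{lemma}

\begin{proof}
The number $d_{t+1}(x,y)$ lies between the minimum and the maximum of $d_t$ on $B_t(x)\times B_t(y)$. This gives item 1 and the monotonicity in item 2. The bound $n^p$ follows from the triangle inequality. If a component of $\Gamma_t$ is a clique, all its points have the same ball, so $d_{t+1}$ vanishes on it. Together with item 1, this gives item 3.
\end{proof}

\begin{remark}[Coincident points]\label{rmk:pseudo}
Pseudometrics give no slower examples than metrics. Replace every zero value of $d_0$ between distinct points by one sufficiently small $\theta>0$. The result is a metric with the same balls $B_0(x)$. Each ball is a union of zero-distance classes of $d_0$. Hence any coupling of two measures $P_0(x,\cdot)$ and $P_0(y,\cdot)$ can be rearranged within classes so that points coupled in the same class are equal. Thus $d_1$ is unchanged.
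\end{remark}

\section{Convergence theorems}\label{sec:theory}

This section contains the statements. All proofs are deferred to Section \ref{sec:proofs}.

\subsection{The freezing time of LT-WT}

\begin{theorem}[Freezing time of LT-WT]\label{thm:upper}
For every $p\in[1,\infty)$ there is a constant $C_p$ such that, for every $(X,d_0,\alpha)$, the freezing time of iterative LT-WT$p$ is at most
\[\begin{cases}C_p\,n^3&\text{if }1\le p<2,\\ C_p\,n^3\log n&\text{if }p=2,\\ C_p\,n^{p+1}&\text{if }p>2.\end{cases}\]
\end{theorem}

The next result shows that the exponent $3$ cannot be lowered.

\begin{theorem}[Slowly freezing spaces]\label{thm:lower}
For every $p\in[1,\infty)$ there is $c_p>0$ with the following property. For all large $n$ there is an $n$-point metric space on which iterative LT-WT$p$, with the uniform measure, has freezing time at least $c_p\,n^3$ if $p>1$, and at least $c_1\,n^3/\log^2n$ if $p=1$.
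\end{theorem}

\begin{example}[No freezing for $p=\infty$]
On the $8$-cycle with the uniform measure, let $d_0$ be the minimum of $2$ and the graph distance. The balls of adjacent vertices are distinct and differ by a unit rotation. For nonadjacent $x\neq y$, some point of $B_0(x)$ is at distance $2$ from all of $B_0(y)$. Hence $d_0$ is a fixed point of the $\ell^\infty$ version of LT-WT, and it is not frozen.
\end{example}

\begin{remark}[Total complexity]
By \citet{jmsw}, one iteration on $n$ points costs $O(n^2N^3\log N)$ operations when all balls have at most $N$ points. If $N\le n$ bounds the balls throughout the iteration, Theorem \ref{thm:upper} shows that the final clustering of LT-WT1 is computed in $O(n^5N^3\log N)$ operations. For LT-WT2 there is an extra factor $\log n$.
\end{remark}

We do not know whether the logarithm is needed for $p=2$, or whether the freezing time is cubic for $p>2$. Our arguments do not cover infinite spaces.

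\subsection{A collision estimate for averaging sequences}

The main estimate uses only two properties of the transform.

\begin{definition}[Averaging sequence]
A sequence $(d_t)_{t\ge0}$ of pseudometrics on $X$ is \emph{$p$-averaging} if, for all $t$, $x$ and $y$,
\begin{enumerate}
\item[(A1)] $d_{t+1}(x,y)^p\le\sum_{u,v}P_t(x,u)\,P_t(y,v)\,d_t(u,v)^p$;
\item[(A2)] $B_t(x)=B_t(y)$ implies $d_{t+1}(x,y)=0$.
\end{enumerate}
\end{definition}

The iterates of LT-WT$p$ are $p$-averaging: (A1) comes from the product coupling and (A2) from the diagonal coupling. For a nonnegative measure $\nu$ on $X$, define
\[J_t(\nu)\coloneqq\sum_{x,y}F\big(d_t(x,y)\big)\,\nu(x)\,\nu(y),\qquad\text{where }F(r)\coloneqq r^p+(r^p-8^{-p})_+.\]
The first term of $F$ detects walks which meet exactly. The second detects walks which come close to each other.

\begin{proposition}[Collision estimate]\label{prop:collision}
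There is $\gamma>0$, depending only on $p$, such that the following hold for every $p$-averaging sequence, every $t\ge0$ and every nonnegative measure $\nu$ on $X$.
\begin{enumerate}
\item $J_t(\nu P_t)\ge J_{t+1}(\nu)$.
\item Suppose that $\nu$ is supported on points which are active at time $t+1$, and that $\nu(A)\le1$ for every set $A$ of $d_{t+2}$-diameter zero. Then
\[J_t(\nu P_{t+1}P_t)\ge J_{t+2}(\nu)+\gamma\,\frac{\nu(X)^3}{n^2}.\]
\end{enumerate}
\end{proposition}

The gain is cubic in the mass of $\nu$, whereas $J_t$ is quadratic. This difference is what forces a large family of walks to coalesce.

\subsection{Mean shift in normed spaces}

Let $V$ be a normed space and let $\varphi_0:X\to V$. Iterative mean shift is defined by
\begin{equation}\label{eq:ms}
\varphi_{t+1}(x)\coloneqq\sum_uP_t(x,u)\,\varphi_t(u),
\end{equation}
with $d_t(x,y)\coloneqq\norm{\varphi_t(x)-\varphi_t(y)}$. By convexity of the norm, this sequence is $1$-averaging. In contrast with WT, different components may reconnect.

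We say that a point is \emph{resting} at time $t$ if its component in $\Gamma_t$ has $d_t$-diameter zero. We call $t$ an \emph{awakening time} if some point is resting at time $t$ but not at time $t+1$.

\begin{theorem}[Freezing time of mean shift]\label{thm:ms}
There is an absolute constant $C$ such that, in every normed space, a run of mean shift with $R$ awakening times has freezing time at most $C\,n^2(n+R)$.
\end{theorem}

The bound is cubic whenever $R=O(n)$, for every norm and in every dimension. For instance, $R=0$ on the line, and $R=0$ whenever $\Gamma_t$ stays connected. We do not prove a general bound on $R$.

\subsection{Kernel localization and the Gaussian Transform}

Two instances of WT from \citet{jmsw} remain. For these we prove convergence without a rate, by standard arguments.

Let $\mathcal K:[0,\infty)\to[0,\infty)$ be nonincreasing, with $\mathcal K(0)>0$. Iterative \emph{KL-WT$p$} is defined like LT-WT$p$, but with $P_t(x,y)$ proportional to $\mathcal K(d_t(x,y))\,\alpha(y)$.

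The iterative \emph{Gaussian Transform} (GT), with parameter $\lambda\ge0$, starts from a pseudometric $d_0$ and a map $\varphi_0:X\to\R^q$. It updates $\varphi_t$ by \eqref{eq:ms} and sets
\[d_{t+1}(x,y)^2\coloneqq\norm{\varphi_{t+1}(x)-\varphi_{t+1}(y)}^2+\lambda\,\dcov\big(\Sigma_{t+1}(x),\Sigma_{t+1}(y)\big)^2.\]
Here $\Sigma_{t+1}(x)$ is the covariance matrix of $\varphi_{t+1}$ under $P_t(x,\cdot)$, and $\dcov$ is the Bures distance. We only need that $\dcov(\Sigma,\Sigma')^2\le\operatorname{tr}\Sigma+\operatorname{tr}\Sigma'$.

\begin{theorem}[Convergence of KL-WT and GT]\label{thm:other}
Let $X$ be finite and $p\in[1,\infty)$.
\begin{enumerate}
\item The iterates of KL-WT$p$ converge to a pseudometric which takes no value in $(0,\rho)$, where $\rho\coloneqq\sup\{r:\,\mathcal K(r)>0\}$.
\item Iterative GT is frozen and constant after finitely many steps.
\end{enumerate}
\end{theorem}

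\section{Relegated proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition \ref{prop:collision}]
In this proof, $c$ denotes positive constants depending only on $p$. Let $F_1(r)\coloneqq r^p$ and $F_2(r)\coloneqq(r^p-8^{-p})_+$. Both are nondecreasing convex functions of $r^p$. By (A1) and Jensen's inequality,
\[G_t^i(x,y)\coloneqq\sum_{u,v}P_t(x,u)P_t(y,v)\,F_i\big(d_t(u,v)\big)-F_i\big(d_{t+1}(x,y)\big)\ge0\qquad(i=1,2).\]
Summing against $\nu\otimes\nu$ proves item 1.

For item 2, let $\mu_x\coloneqq\delta_xP_{t+1}P_t$ and
\[G(x,y)\coloneqq\sum_{u,v}\mu_x(u)\,\mu_y(v)\,F\big(d_t(u,v)\big)-F\big(d_{t+2}(x,y)\big).\]
Since $G_t^1,G_t^2\ge0$, we have $G\ge G_{t+1}^1+G_{t+1}^2\ge0$. The quantity to be bounded from below is
\[\Delta\coloneqq J_t(\nu P_{t+1}P_t)-J_{t+2}(\nu)=\sum_{x,y}G(x,y)\,\nu(x)\,\nu(y).\]

We say that $x$ is \emph{$r$-concentrated at $z$ at time $s$} if $\sum_uP_s(x,u)\,d_s(z,u)^p\le r^p/2$. In that case Markov's inequality gives
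\begin{equation}\label{eq:conc1}
P_s\big(x,B_s(z,r)\big)\ge\tfrac12,\qquad\text{and hence}\qquad|B_s(x)|\le2\,|B_s(z,r)|.
\end{equation}
If moreover $x'$ is $r$-concentrated at $z'$ at time $s$, then (A1) and Minkowski's inequality give
\begin{equation}\label{eq:conc2}
d_{s+1}(x,x')\le d_s(z,z')+2r.
\end{equation}

Let $\eta\coloneqq1/48$. We divide the points which are active at time $t+1$ into three types:
\begin{itemize}
\item $x$ is \emph{tight} if $B_{t+1}(x)=B_{t+1}(x,1/2)$;
\item $x$ is \emph{focused} if it is not tight and is $\eta$-concentrated at some point $z_x$ at time $t+1$;
\item $x$ is \emph{diffuse} otherwise.
\end{itemize}
One of the three types has $\nu$-mass $N\ge\nu(X)/3$. It suffices to prove that $\Delta\ge cN^3/n^2$. Every point has mass at most $1$, so $N\le n$, and it is also enough to prove that $\Delta\ge cN^2/n$.

\emph{Diffuse points.} If $x$ is diffuse, then
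\[G(x,x)\ge G^1_{t+1}(x,x)=\sum_zP_{t+1}(x,z)\sum_uP_{t+1}(x,u)\,d_{t+1}(z,u)^p\ge\eta^p/2.\]
There are at most $n$ points, so the Cauchy--Schwarz inequality gives $\Delta\ge c\sum_{x\text{ diffuse}}\nu(x)^2\ge cN^2/n$.

\emph{Focused points.} Call $B_{t+1}(z_x,\eta)$ the \emph{core} of the focused point $x$. Choose a focused point whose core has the largest size $|\cdot|$, and denote this size by $M_1$. Let $A_1$ be the set of focused points whose cores meet the chosen core. Remove $A_1$ and repeat. This partitions the focused points into sets $A_j$. The chosen cores are disjoint, so $\sum_jM_j\le n$. By \eqref{eq:conc1}, we have $|B_{t+1}(x)|\le2M_j$ for all $x\in A_j$.

Let $x,y\in A_j$. Then $d_{t+1}(z_x,z_y)\le4\eta$. By \eqref{eq:conc2}, $d_{t+2}(x,y)\le6\eta=1/8$, and so $F_2(d_{t+2}(x,y))=0$. Since $x$ is not tight, $B_{t+1}(x)$ contains two points more than $1/2$ apart. One of them, say $u$, satisfies $d_{t+1}(u,z_x)>1/4=12\eta$. Therefore $d_{t+1}(u,v)>7\eta$ for every $v$ in the core of $y$. Now $P_{t+1}(x,u)\ge1/(2M_j)$, and $P_{t+1}(y,\cdot)$ gives mass at least $1/2$ to the core of $y$. Hence
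\[G(x,y)\ge G^2_{t+1}(x,y)\ge\frac{(7\eta)^p-(6\eta)^p}{4M_j}.\]
By the Cauchy--Schwarz inequality, $\Delta\ge c\sum_j\nu(A_j)^2/M_j\ge cN^2/n$.

\emph{Tight points.} The balls $B_{t+1}(\cdot)$ of two tight points $x,x'$ are equal or disjoint. Indeed, if they meet, then $d_{t+1}(x,x')\le1$. Tightness improves this to $d_{t+1}(x,x')\le1/2$, and then each ball contains the other.

Partition the tight points into classes $A_j$ according to their ball, and denote this ball by $U_j$. Then $\sum_j|U_j|\le n$. By (A2), $d_{t+2}$ vanishes on $A_j\times A_j$, so $\nu(A_j)\le1$. The measure $\mu_x$ is the same for all $x\in A_j$; call it $\mu^j$. Let
\[g_j\coloneqq\min_z\sum_u\mu^j(u)\,d_t(z,u)^p,\]
and let $z_j$ attain the minimum. Then $G\ge g_j$ on $A_j\times A_j$.

\begin{claim}\label{cl:tight}
There are numbers $M_j\ge1$ such that $\sum_jM_j\le2n$ and $g_j\ge\dfrac{4^{-p}}{2\,|U_j|\,M_j}$ for every $j$.
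\end{claim}

\begin{proof}
If $g_j\ge4^{-p}/(2|U_j|)$, put $M_j\coloneqq1$. These classes contribute at most $n$ to the sum.

For each remaining class put $M_j\coloneqq|B_t(z_j,1/4)|$. For every $y\in U_j$ we have $\mu^j\ge P_t(y,\cdot)/|U_j|$. It follows that every $y\in U_j$ is $\frac14$-concentrated at $z_j$ at time $t$. By \eqref{eq:conc1}, $|B_t(y)|\le2M_j$, and therefore
\begin{equation}\label{eq:atom}
\mu^j(u)\ge\frac1{2\,|U_j|\,M_j}\qquad\text{for all }y\in U_j\text{ and }u\in B_t(y).
\end{equation}

Fix $x\in A_j$. Some $y\in U_j$ has $d_{t+1}(x,y)>0$, since otherwise $U_j$ would be a component of diameter zero and $x$ would not be active. By (A2), $B_t(x)\ne B_t(y)$. A point in only one of these two balls is at distance more than $1$ from the center of the other. Thus $B_t(x)\cup B_t(y)$ contains two points at $d_t$-distance more than $1$, and one of them is more than $1/2$ away from $z_j$. By \eqref{eq:atom}, $g_j\ge2^{-p}/(2|U_j|M_j)$.

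It remains to check that the balls $B_t(z_j,1/4)$ of the remaining classes are disjoint. Suppose that those of $i$ and $j$ meet, and take $x\in A_i$ and $x'\in A_j$. By \eqref{eq:conc2}, $d_{t+1}(x,x')\le\frac12+\frac12=1$. Then $x'\in U_i\cap U_j$, so $i=j$.
\end{proof}

Using $\nu(A_j)\le1$, Claim \ref{cl:tight} and H\"older's inequality, we conclude that
\[\Delta\ge\sum_jg_j\,\nu(A_j)^2\ge c\sum_j\frac{\nu(A_j)^3}{|U_j|\,M_j}\ge c\,\frac{\big(\sum_j\nu(A_j)\big)^3}{\big(\sum_j|U_j|\big)\big(\sum_jM_j\big)}\ge c\,\frac{N^3}{2n^2}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The theorem follows by repeated use of the next lemma. Recall $\Lambda_t$ from Lemma \ref{lm:basic}.

\begin{lemma}\label{lm:window}
Let $s\ge0$ and $k\ge1$ be integers, let $T\coloneqq s+2k$, and let $\Lambda>0$ satisfy $\Lambda_s\le\Lambda$. Put
\[L\coloneqq\frac{12\,\Lambda\,n^2}{\gamma\,k}.\]
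If $x$ is active at time $T$, then $L\ge1$, and every $y$ in the component of $x$ in $\Gamma_T$ satisfies
\[d_T(x,y)^p\le\frac\Lambda4+(4L)^{p-1}n.\]
\end{lemma}

\begin{proof}
For $s\le t\le T$, let $X_t$ be the component of $x$ in $\Gamma_t$. By Lemma \ref{lm:basic}, these sets decrease with $t$, all points of $X_t$ are active at time $t$, and $d_t^p\le\Lambda$ on $X_t\times X_t$.

\emph{Step 1: a random chain.} For a finite sequence $Z=(z_1,\dots,z_K)$ of points, define
\[S_t(Z)\coloneqq\sum_{i=1}^{K-1}d_t(z_i,z_{i+1})^p\qquad\text{and}\qquad e_t(Z)\coloneqq d_t(z_1,z_K)^p.\]
If $d_t(z_i,z_j)=0$ for some $i<j$, we may delete $z_{i+1},\dots,z_j$. This preserves $e_t$ and does not increase $S_t$. To \emph{reduce} $Z$ at time $t$ means to repeat such deletions, in some fixed order, until all entries are at positive $d_t$-distance from each other.

We construct random sequences $Z^T,Z^{T-1},\dots,Z^s$, where $Z^t$ lies in $X_t$ and is reduced at time $t$. Let $Z^T$ be the reduction of a simple path from $x$ to $y$ in $\Gamma_T$. Given $Z^{t+1}=(z_1,\dots,z_K)$, choose for each $i<K$ a coupling of $P_t(z_i,\cdot)$ and $P_t(z_{i+1},\cdot)$ which is optimal for the cost $d_t^p$. Sample $z_1'$ from $P_t(z_1,\cdot)$. Then sample each $z'_{i+1}$ from the $i$th coupling conditioned on $z_i'$. Let $Z^t$ be the reduction of $(z_1',\dots,z_K')$ at time $t$.

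Given $Z^{t+1}$, the point $z_i'$ has law $P_t(z_i,\cdot)$. Consecutive points are optimally coupled, so $d_t(z_i',z_{i+1}')^p$ has conditional mean $d_{t+1}(z_i,z_{i+1})^p$. The law of $(z_1',z_K')$ is some coupling of $P_t(z_1,\cdot)$ and $P_t(z_K,\cdot)$, so $d_t(z_1',z_K')^p$ has conditional mean at least $d_{t+1}(z_1,z_K)^p$. By induction,
\begin{equation}\label{eq:chain}
\E\,S_s(Z^s)\le S_T(Z^T)\le n\qquad\text{and}\qquad\E\,e_s(Z^s)\ge d_T(x,y)^p.
\end{equation}

\emph{Step 2: the chain becomes short.} Let $\nu_t(u)$ be the probability that $u$ occurs in $Z^t$. Then $N_t\coloneqq\nu_t(X)\ge1$ is the expected number of entries of $Z^t$. Reduction only deletes entries, so $\nu_t\le\nu_{t+1}P_t$. Since $Z^t$ is reduced, $\nu_t$ gives mass at most $1$ to every set of $d_t$-diameter zero. Define
\[h_t\coloneqq N_t^2-\frac{J_t(\nu_t)}{4\Lambda}=\sum_{u,v\in X_t}\Big(1-\frac{F(d_t(u,v))}{4\Lambda}\Big)\nu_t(u)\,\nu_t(v).\]
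The factor in parentheses lies in $[\frac12,1]$, so $N_t^2/2\le h_t\le N_t^2$.

Let $s\le t\le T-2$. The last sum can only increase if we replace $\nu_t$ by the larger measure $\nu_{t+2}P_{t+1}P_t$, which is also supported on $X_t$. Proposition \ref{prop:collision} applies to $\nu_{t+2}$. With $\beta\coloneqq\gamma/(4\Lambda n^2)$, it gives
\[h_t\le N_{t+2}^2-\frac{J_t(\nu_{t+2}P_{t+1}P_t)}{4\Lambda}\le h_{t+2}-\beta N_{t+2}^3\le h_{t+2}-\beta\,h_{t+2}^{3/2}.\]
By convexity of $r\mapsto r^{-1/2}$, this implies $h_t^{-1/2}\ge h_{t+2}^{-1/2}+\beta/2$. Adding $k$ such inequalities gives $h_s^{-1/2}\ge k\beta/2$. Hence
\[1\le N_s\le\sqrt{2h_s}\le\frac{2\sqrt2}{k\beta}\le L.\]

\emph{Step 3: a short chain spans a short distance.} Let $K$ be the number of entries of $Z^s$. We have $e_s(Z^s)\le\Lambda$. By the triangle inequality and H\"older's inequality, we also have $e_s(Z^s)\le K^{p-1}S_s(Z^s)$. By Step 2 and Markov's inequality, $K>4L$ has probability at most $1/4$. Therefore
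\[\E\,e_s(Z^s)\le\frac\Lambda4+(4L)^{p-1}\,\E\,S_s(Z^s),\]
and \eqref{eq:chain} completes the proof.
\end{proof}

We now prove the theorem. Suppose first that $\Lambda_s\le4n$. Apply Lemma \ref{lm:window} with $\Lambda=4n$ and $k=\lfloor48n^3/\gamma\rfloor+1$. Then $L<1$, so no point is active at time $s+2k$. By Lemma \ref{lm:basic}, the freezing time is at most $s+2k+1=s+O(n^3)$. When $p=1$ we can take $s=0$, and we are done.

Let $p>1$, and suppose that $\Lambda_s\le\Lambda\coloneqq2^{j+2}n$ for an integer $j\ge1$. Apply Lemma \ref{lm:window} with $k$ equal to
\[k_j\coloneqq\Big\lceil192\,\gamma^{-1}\,n^3\,2^{\,j(p-2)/(p-1)}\Big\rceil.\]
Then $4L\le2^{j/(p-1)}$, so $(4L)^{p-1}n\le\Lambda/4$. At time $T=s+2k_j$ we thus have $d_T^p\le\Lambda/2$ on every component of active points. On the other components $d_T^p\le1$. Hence $\Lambda_{s+2k_j}\le2^{j+1}n$.

Since $\Lambda_0\le n^p$, we may start at $s=0$ with $j=j_0\coloneqq\lceil(p-1)\log_2n\rceil$. We then reach $\Lambda_s\le4n$ at time $s=2\sum_{j=1}^{j_0}k_j$. For $p<2$, this is $O(n^3)$, because the geometric series converges. For $p=2$, it is $O(n^3\log n)$. For $p>2$, it is $O\big(n^3\,2^{\,j_0(p-2)/(p-1)}\big)=O(n^{p+1})$.
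\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We build a periodic configuration on the line in which every point is the mean of its ball, and wrap it around a circle. The neighborhood graph will not change until the random walk has had time to travel a sizable part of the circle.

\emph{Step 1: the periodic configuration.} Fix integers $m\ge2$ and $k\ge16$. Put $\delta\coloneqq1/(m+2)$ and $\ell\coloneqq m+2\delta$. For every $j\in\Z$, place $m$ points at $j\ell$, and one point at each of the sites $j\ell+\delta+i$ with $i=0,\dots,m$. The configuration is invariant under translation by $\ell$ and under reflection at $0$. Up to these symmetries, the sites within distance $1$ of a site $x$ are
\[\{-\delta,0,\delta\}\ \text{ if }x=0,\qquad\{-\delta,0,\delta,1+\delta\}\ \text{ if }x=\delta,\qquad\{x-1,x,x+1\}\ \text{ otherwise}.\]
Two sites which are more than $1$ apart are at least $1+\delta$ apart.

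Let $P$ be the random walk which jumps to a uniformly chosen point within distance $1$, counted with multiplicity. This walk is a martingale. At $x=\delta$, this is the identity $(1+\delta)/(m+3)=\delta$; in the other two cases it holds by symmetry.

\begin{claim}\label{cl:slow}
The walk $(\xi_s)_{s\ge0}$, started at any site, satisfies $\E\,e^{|\xi_s-\xi_0|/\ell}\le2e^{1+6s/m^3}$.
\end{claim}

\begin{proof}
Let $\phi$ be the piecewise affine interpolation of $x\mapsto e^{x/\ell}$ at the points of $\ell\Z$. Then $e^{x/\ell}\le\phi(x)\le e^{1+x/\ell}$, and the slope of $\phi$ jumps by at most $2e^j/\ell$ at $j\ell$.

Let $x\in\{j\ell,\,j\ell\pm\delta\}$. On the ball of $x$, the function $\phi$ agrees with an affine function except at one of the sites $j\ell\pm\delta$. There it is larger by at most $2e^j\delta/\ell\le2e^j/m^2$, and that site is chosen with probability at most $1/m$. As the walk is a martingale and $\phi(x)\ge e^{j-1}$, we get $P\phi(x)\le(1+6/m^3)\,\phi(x)$. At all other sites $P\phi=\phi$. Hence $\E\,e^{(\xi_s-\xi_0)/\ell}\le e^{1+6s/m^3}$. Reflection gives the same bound with the opposite sign.
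\end{proof}

\emph{Step 2: the finite space.} Let $X$ be the configuration taken modulo $k\ell$. It has $k(2m+1)$ points, and we give it the uniform measure. Write $\langle r\rangle$ for the distance from $r$ to $k\Z$. Let $g:[0,\infty)\to[0,\infty)$ be the piecewise affine interpolation of $r\mapsto r^p$ at the integers. Define
\[c_0(x,y)\coloneqq\ell\,g\big(\langle(y-x)/\ell\rangle\big)\qquad\text{and}\qquad d_0\coloneqq c_0^{1/p}.\]
If $\omega$ is uniform on $[0,1]$, then $g(|u-v|)=\E\,\big|\lfloor u+\omega\rfloor-\lfloor v+\omega\rfloor\big|^p$. By Minkowski's inequality, the increasing function $g^{1/p}$ is subadditive, so $d_0$ is a pseudometric. Since $g(r)=r$ on $[0,1]$, two points are adjacent in $\Gamma_0$ exactly when their distance along the circle is at most $1$. Thus $P_0$ is the projection of $P$.

Define $c_{t+1}(x,y)$ recursively as the least expected value of $c_t$ under a coupling of $P_0(x,\cdot)$ and $P_0(y,\cdot)$. For a time $t_*$ chosen below, we will show that
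\begin{equation}\label{eq:goal}
c_t(x,y)\le1\iff c_0(x,y)\le1\qquad\text{for all }t\le t_*.
\end{equation}
By induction, the iterates of LT-WT$p$ then satisfy $d_t^p=c_t$ and $\Gamma_t=\Gamma_0$ for $t\le t_*$. The graph $\Gamma_0$ is connected and is not a clique, so the freezing time exceeds $t_*$.

\emph{Step 3: no edge is lost.} On the line, let $q(x)$ be the $\omega$-quantile of $P(x,\cdot)$, with the same uniform variable $\omega$ for all $x$. The measures $P(x,\cdot)$ are normalized restrictions of one measure to the intervals $[x-1,x+1]$, so they increase stochastically with $x$. Thus $q$ is nondecreasing. By periodicity, $q(x+\ell)=q(x)+\ell$.

Given two points of $X$, choose lifts with $0\le y-x\le k\ell/2$, and an integer $j\ge0$ with $j\ell\le y-x\le(j+1)\ell$. Then $j\ell\le q(y)-q(x)\le(j+1)\ell$ as well. Since $g$ is increasing and is affine on $[j,j+1]$, the martingale property gives
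\[c_1(x,y)\le\ell\,\E\,g\big((q(y)-q(x))/\ell\big)=\ell\,g\big((y-x)/\ell\big)=c_0(x,y).\]
The recursion defining $c_t$ is monotone, so $c_t\le c_0$ for every $t$.

\emph{Step 4: no edge is created.} Put $A\coloneqq2e^{1+6t_*/m^3}$ and $a\coloneqq\min(1,2^p-2)$. Assume that
\begin{equation}\label{eq:cond}
A\,e^{-k/16}\le\tfrac12\qquad\text{and}\qquad A\,k\,e^{-k/8}<a+\delta/\ell.
\end{equation}
Let $t\le t_*$, and let $x,y$ satisfy $c_0(x,y)>1$. Choose lifts with $1+\delta\le y-x\le k\ell/2$. Composing the optimal couplings for $c_{t-1},\dots,c_0$ and lifting to the line, we obtain a process $(\xi_s,\xi_s')_{0\le s\le t}$ started at $(x,y)$. Each coordinate is a $P$-walk with respect to the joint filtration $(\mathcal F_s)$, and
\[c_t(x,y)=\ell\,\E\,g(\langle D_t\rangle),\qquad\text{where }D_s\coloneqq(\xi_s'-\xi_s)/\ell.\]
The process $D$ is a martingale whose steps have size at most $2/\ell\le1$. By Claim \ref{cl:slow} and the Cauchy--Schwarz inequality, every stopping time $\sigma$ satisfies
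\begin{equation}\label{eq:expmoment}
\E\big[e^{|D_t-D_\sigma|/2}\,\big|\,\mathcal F_\sigma\big]\le A\qquad\text{on }\{\sigma\le t\}.
\end{equation}

Suppose first that $D_0>k/4$. By \eqref{eq:expmoment} with $\sigma=0$ and by \eqref{eq:cond}, we have $|D_t-D_0|\le k/8$ with probability at least $1/2$. On this event $\langle D_t\rangle\ge k/8\ge2$. Hence $c_t(x,y)\ge\ell>1$.

Now suppose that $D_0\le k/4$. For every real $r$,
\begin{equation}\label{eq:minorant}
g(\langle r\rangle)\ge r+\psi(r),\qquad\text{where }\psi(r)\coloneqq a\,(r-1)_+-2r\,\one_{\{r>k/2\}}.
\end{equation}
On $[0,k/2]$ this holds because $g$ is convex, equals $r$ on $[0,1]$, and has slope $2^p-1$ on $[1,2]$. Outside $[0,k/2]$ the right-hand side is nonpositive.

Let $\sigma$ be the first time at which $D_s\ge2$. If there is no such time up to $t$, then $\psi(D_t)\ge0$. On $\{\sigma\le t\}$ we have $2\le D_\sigma\le k/4$, and Jensen's inequality gives $\E[(D_t-1)_+\,|\,\mathcal F_\sigma]\ge1$. If moreover $D_t>k/2$, then $W\coloneqq D_t-D_\sigma>k/4\ge D_\sigma$. Since $we^{-w/2}$ decreases for $w\ge2$, we then have
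\[2D_t\le4W\le k\,e^{-k/8}\,e^{W/2}.\]
By \eqref{eq:expmoment} and \eqref{eq:cond}, it follows that $\E[\psi(D_t)\,|\,\mathcal F_\sigma]\ge a-Ake^{-k/8}>-\delta/\ell$ on $\{\sigma\le t\}$. Therefore $\E\,\psi(D_t)>-\delta/\ell$, and \eqref{eq:minorant} gives
\[c_t(x,y)>\ell D_0-\delta\ge1.\]
Together with Step 3, this proves \eqref{eq:goal} under the assumption \eqref{eq:cond}.

\emph{Step 5: choice of parameters.} Given $n$ and $k$, take $m\coloneqq\lfloor(n/k-1)/2\rfloor$, so that $X$ has at most $n$ points.

If $p>1$, let $t_*\coloneqq m^3$. Then $A=2e^7$ and $a>0$. So \eqref{eq:cond} holds for some $k$ depending only on $p$, and $t_*=\Omega(n^3)$.

If $p=1$, let $k\coloneqq\lceil32\log n\rceil$ and $t_*\coloneqq\lfloor km^3/192\rfloor$. Then $A\le2e^{1+k/32}$, so $Ae^{-k/16}\le2e/n$ and $Ake^{-k/8}\le2ek/n^3$. Since $\delta/\ell\ge n^{-2}$, condition \eqref{eq:cond} holds for large $n$, and $t_*=\Omega(n^3/\log^2n)$.

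Finally, add far-away isolated points to obtain exactly $n$ points. They do not affect the evolution of $X$. Remark \ref{rmk:pseudo} turns $d_0$ into a metric.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ms}]
We first split the points into groups of diameter at most $n$ which never interact. Start with the closed balls of radius $1/2$ around the points $\varphi_0(x)$. Two intersecting balls, with centers $v,v'$ and radii $r,r'$, lie in the ball with center $(rv+r'v')/(r+r')$ and radius $r+r'$. Merging in this way, we end with disjoint closed balls of radii at most $n/2$. Now decrease each radius by $1/2$. The smaller balls still contain all the points, and they are more than $1$ apart. They are convex, so each point stays in its ball forever.

Suppose that $d_T$ is not frozen. We define probability measures $\nu_T,\dots,\nu_0$ such that $\nu_t$ is supported on points which are not resting at time $t$. Let $\nu_T$ be the Dirac measure at such a point.

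Given $\nu_{t+1}$, define a map $f_t$ on its support as follows. If $x$ is not resting at time $t$, let $f_t(x)\coloneqq x$. Otherwise $t$ is an awakening time, and we let $f_t(x)$ be a point $y$ with $0<d_{t+1}(x,y)\le1$. Such a point exists because $x$ is not resting at time $t+1$. It is not resting at time $t$: otherwise neither $x$ nor $y$ would move, and $d_t(x,y)$ would lie in $(0,1]$. Put $\nu_t\coloneqq\big((f_t)_\#\nu_{t+1}\big)P_t$.

All these measures are supported on one group, so $J_0(\nu_0)\le2n$. For $p=1$ the function $F$ is $2$-Lipschitz. By item 1 of Proposition \ref{prop:collision},
\[J_t(\nu_t)\ge J_{t+1}(\nu_{t+1})-4\ \text{ at awakening times},\qquad J_t(\nu_t)\ge J_{t+1}(\nu_{t+1})\ \text{ at all other times}.\]

Call $t$ a \emph{merging time} if $d_{t+1}(x,y)=0<d_t(x,y)$ for some $x,y$. Zero distances persist by (A2), so there are at most $n$ merging times. Call an even $t\le T-2$ \emph{good} if neither $t$ nor $t+1$ is an awakening time or a merging time. There are at least $\lfloor T/2\rfloor-R-n$ good times.

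Let $t$ be good. Then $\nu_t=\nu_{t+2}P_{t+1}P_t$, and no point in the support of $\nu_{t+2}$ is resting at time $t+1$. Every such point is in fact active at time $t+1$, because a clique component of positive diameter would make $t+1$ a merging time. Item 2 of Proposition \ref{prop:collision} gives $J_t(\nu_t)\ge J_{t+2}(\nu_{t+2})+\gamma/n^2$. Adding all these inequalities,
\[\frac{\gamma}{n^2}\big(\lfloor T/2\rfloor-R-n\big)\le J_0(\nu_0)+4R\le2n+4R.\]
Hence $T=O(n^2(n+R))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:other}]
We use the following known lemma; see \citet{pcc}. Its proof uses the weighted sum of sorted values of \citet{ht}.

\begin{lemma}\label{lm:avg}
Let $\kappa\ge1$, and let $Q_t$ be stochastic $N\times N$ matrices with $Q_t(u,u)\ge1/\kappa$ and $Q_t(u,v)\le\kappa\,Q_t(v,u)$. Let $w_t$ be nonnegative vectors with $w_{t+1}\le Q_tw_t$. Then $w_t$ converges, and
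\[\sum_t\sum_{u,v}Q_t(u,v)\,|w_t(u)-w_t(v)|<\infty.\]
\end{lemma}

\begin{proof}
Let $\theta\coloneqq1/(2\kappa^2N)$ and $\Phi(w)\coloneqq\sum_j\theta^jw_{(j)}$, where $w_{(1)}\ge\dots\ge w_{(N)}$ are the entries of $w$. The function $\Phi$ is the maximum of the analogous sums over all orderings, so it is monotone and sublinear. For $w\ge0$ we have $\Phi(w)=\int_0^\infty\Phi(\one_{\{w>r\}})\,dr$.

Let $U$ be a set of $s$ indices, with $0<s<N$, and let $b\coloneqq\sum_{u\in U,\,v\notin U}Q_t(u,v)\le s$. The entries of $Q_t\one_U$ lie in $[0,1]$. Those outside $U$ are at most $1-1/\kappa$, and their sum is at most $\kappa b$. Some entry inside $U$ is at most $1-b/s$. So the $s$th largest entry is at most $1-b/(\kappa N)$, and the $N-s$ smallest entries sum to at most $\kappa b$. Hence
\[\Phi(Q_t\one_U)\le\Phi(\one_U)-\frac{\theta^sb}{\kappa N}+\theta^{s+1}\kappa b\le\Phi(\one_U)-\theta^Nb.\]
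Integrating over the level sets of $w_t$ gives
\[\Phi(w_{t+1})\le\Phi(Q_tw_t)\le\Phi(w_t)-\theta^N\sum_{u,v}Q_t(u,v)\,\big(w_t(u)-w_t(v)\big)_+.\]
Since $\Phi(w_t)\ge0$ and $Q_t(u,v)\le\kappa Q_t(v,u)$, the series in the statement converges. Consequently $\sum_t(w_{t+1}(u)-w_t(u))_+<\infty$ for each $u$, and the nonnegative sequence $w_t(u)$ converges.
\end{proof}

1. For KL-WT$p$ we have $P_t(x,x)\ge1/n$ and $P_t(x,y)\le n^2P_t(y,x)$. Apply Lemma \ref{lm:avg} on $X\times X$, with $Q_t=P_t\otimes P_t$, $w_t=d_t^p$ and $\kappa=n^4$. The inequality $w_{t+1}\le Q_tw_t$ comes from the product coupling. Thus $d_t$ converges. The terms of the series with $u=(x,x)$ and $v=(x,y)$ show that $\mathcal K(d_t(x,y))\,d_t(x,y)^p\to0$. As $\mathcal K$ is nonincreasing, the limit of $d_t(x,y)$ cannot lie in $(0,\rho)$.

2. Apply Lemma \ref{lm:avg} with $Q_t=P_t$ to each coordinate of $\varphi_t$, translated to be nonnegative. Then $\varphi_t$ converges to a map $\varphi_\infty$, and $P_t(x,y)\norm{\varphi_t(x)-\varphi_t(y)}\to0$. Since $P_t(x,y)\ge1/n$ on edges, for large $t$ every ball $B_t(x)$ lies in a fiber of $\varphi_\infty$. Hence all covariance matrices tend to zero, and $d_t\to0$ on each fiber. So for all large $t$ the balls are exactly the fibers. For such $t$, the map $\varphi_{t+1}$ is constant on each fiber and the matrices $\Sigma_{t+1}(x)$ vanish. Thus $d_{t+1}$ is frozen, and neither $\varphi$ nor $d$ changes afterwards.
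\end{proof}

\end{document}
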